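\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}

\newcommand{\K}{\mathcal K}
\newcommand{\reals}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\regret}{Regret}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Limits of algorithmic equivalence:\\ no fast rates under an unknown reparameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghai, Lu and Hazan showed that online gradient descent has sublinear regret on losses that become convex under a reparameterization compatible with a mirror map. The rate is now known to be $O(\sqrt T)$. We ask how far it can be lowered when the underlying losses are exp-concave, so that a player who knew the reparameterization would have regret $O(\log T)$. We prove that it essentially cannot be lowered. In dimension three, with square losses and under the assumptions of Ghai, Lu and Hazan, every first-order algorithm has regret $\Omega(\sqrt{T/\log T})$. If the reparameterization has a diagonal Jacobian, the minimax regret is instead $\Theta(T^{1/3})$ in every fixed dimension $d\ge2$. The main lower bound rests on a new example: a compatible reparameterization of the plane that can be altered inside a square, and nowhere else, while remaining compatible.
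\end{abstract}

\section{Introduction}

Gradient descent solves some non-convex problems because it imitates a convex algorithm in other coordinates. Suppose that the losses have the form $f_t\circ q$ with $f_t$ convex, and that the metric induced by the map $q$ is the Hessian of a regularizer. We call such a map \emph{compatible}. Amid and Warmuth \cite{AW} proved that gradient flow on $f_t\circ q$ is then a mirror flow on $f_t$. Ghai, Lu and Hazan \cite{GLH} carried this equivalence to discrete time and obtained regret $O(T^{2/3})$ for online gradient descent (OGD). Barakat et al.\ \cite{BKPPV} sharpened the bound to $O(\sqrt T)$.

These guarantees are useful because OGD does not need to know $q$. Since $\sqrt T$ is also the optimal rate for convex losses, they suggest that an unknown compatible reparameterization costs the player only a constant factor.

\subsection{The Fast-Rate Question}

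The convex $\sqrt T$ lower bound uses linear losses. The losses of linear regression and portfolio selection are exp-concave, and for them the Online Newton Step (ONS) has regret $O(\log T)$ in fixed dimension \cite{HAK}. ONS is a form of mirror descent whose regularizer is learned from the data. Does the equivalence extend to it? More generally, can any algorithm that sees only first-order information about $f_t\circ q$ profit from the curvature of $f_t$?

There is a reason to expect so. Compatibility is a restrictive system of differential equations, and the examples in \cite{GLH,BKPPV} all act on one coordinate at a time after linear changes of variables. Such a small family of maps might be learnable during the game.

\subsection{Statement of Results}

We show that the family is too large. The table gives the minimax regret for exp-concave losses in fixed dimension $d$.

\begin{center}
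\begin{tabular}{lll}
\toprule
Reparameterization & Lower bound & Upper bound\\
\midrule
known & & $O(\log T)$ \cite{HAK}\\
unknown, diagonal Jacobian, $d\ge2$ & $\Omega(T^{1/3})$ (Theorem~\ref{thm:diag}) & $O(T^{1/3})$ (Theorem~\ref{thm:diag})\\
unknown, compatible, $d\ge3$ & $\Omega(\sqrt{T/\log T})$ (Theorem~\ref{thm:main}) & $O(\sqrt T)$ \cite{BKPPV}\\
\bottomrule
\end{tabular}
\end{center}

Thus, in the model of \cite{GLH}, plain OGD is optimal up to a factor $\sqrt{\log T}$ even for least squares with three parameters. The hard maps can be taken arbitrarily close to the identity in $C^2$.

The proof has two parts. First we construct two compatible maps of a square that agree near its boundary and differ inside. Tiling the plane with them stores an arbitrary bit in each tile. Then we make the player pay for many of these bits, although it chooses which tiles to visit. We do so by pulling it toward a target that follows a random walk, whose motion it cannot exploit.

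\subsection{Related Works}

The closest works are \cite{GLH} and \cite{BKPPV}. The latter also proves linear regret for OGD under an \emph{incompatible} map, and notes that $\sqrt T$ is optimal for general convex $f_t$ by taking $q$ to be the identity. Our lower bounds concern compatible maps and all first-order algorithms. We know of no earlier separation between this model and its convex counterpart. Li et al.\ \cite{LWLA} study the continuous-time equivalence through commuting parameterizations. Regret against vector fields, in which our analysis is phrased, is studied for OGD in \cite{Ahunbay,SFJ}.

Hiding independent signs in small bumps is the standard route to nonparametric lower bounds, and the exponents $1/3$ and $1/2$ are those of Lipschitz regression in one and two variables; see \cite{RS}. In regression the adversary chooses where the unknown function is evaluated. Here the player chooses, a difficulty familiar from calibration \cite{QV}. Our upper bound combines two known tools, the fixed-point reduction of \cite{GGM} and ONS in a kernel space \cite{HAK,CLV}. A similar $\tilde O(T^{1/3})$ rate for $\ell_2$-calibration appears in \cite{FKOPST}.

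The equations behind our example are the associativity (WDVV) equations. Their link with Hessian structures on Euclidean space, and the linear system that turns a solution into coordinates, are classical \cite{Dubrovin,Kito}. So are the Lam\'e equations of an orthogonal net. What we add is a reflection argument that confines a deformation to a square.

\section{Preliminaries}

\subsection{Notation}

We write $J_q$ for the Jacobian of $q$ and $D_R$ for the Bregman divergence of $R$. Norms are Euclidean for vectors and operator norms for matrices. The standard basis is $e_1,\dots,e_d$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change between occurrences.

\subsection{Online learning under a reparameterization}

The parameter domain is $\K'=[-3,3]^d$. A smooth diffeomorphism $q$ from $\K'$ onto a convex set $\K$ is fixed before the game and is not shown to the player. In round $t$ the player picks $u_t\in\K'$. The adversary sees $u_t$ and picks a convex $f_t:\K\to\reals$. With $\tilde f_t=f_t\circ q$, the player observes the value $\tilde f_t(u_t)$ and the gradient $g_t=\nabla\tilde f_t(u_t)$. Writing $x_t=q(u_t)$,
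\[
\regret=\sum_{t=1}^T f_t(x_t)-\min_{x\in\K}\sum_{t=1}^T f_t(x).
\]
The player may know $T$, $\K$ and all the constants below.

\subsection{Reparameterizing the feedback}

To each comparator $x\in\K$ associate the vector field
\[
V_{q,x}(u)=J_q(u)^{-1}\bigl(q(u)-x\bigr).
\]
The chain rule gives $g_t=J_q(u_t)^\top\nabla f_t(x_t)$, and hence
\begin{equation}\label{eq:field}
\ip{\nabla f_t(x_t)}{x_t-x}=\ip{g_t}{V_{q,x}(u_t)}.
\end{equation}
Any sequence of gradients can be produced under any $q$. Indeed, given $u_t$ and a vector $g_t$, put
\begin{equation}\label{eq:loss}
f_t(x)=\tfrac12\bigl(1+\ip{z_t}{x-q(u_t)}\bigr)^2,\qquad z_t=J_q(u_t)^{-\top}g_t.
\end{equation}
The player then observes the value $\frac12$ and the gradient $g_t$, whatever $q$ is. Moreover,
\begin{equation}\label{eq:round}
f_t(x_t)-f_t(x)=m_t-\tfrac12m_t^2,\qquad m_t=\ip{g_t}{V_{q,x}(u_t)}.
\end{equation}

\subsection{Assumptions}

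The first two assumptions collect the conditions that \cite{GLH} place on the geometry.

\begin{assumption}\label{as:compat}
There is a smooth $1$-strongly convex $R:\K\to\reals$ with $[\nabla^2R(q(u))]^{-1}=J_q(u)J_q(u)^\top$ for all $u\in\K'$.
\end{assumption}

\begin{assumption}\label{as:smooth}
The map $q$ and the functions $D_R(x\|\cdot)$, $x\in\K$, are $G$-Lipschitz, where $G>1$. The derivatives of $q^{-1}$ of orders one and two, and those of $R$ of orders one and three, have norm at most $G$. Also $D_R\le D$ on $\K\times\K$.
\end{assumption}

The third adds curvature to their bound on the gradients.

\begin{assumption}\label{as:loss}
There are $G_F,\gamma>0$ such that, for all $t$ and all $x,y\in\K$, $\|\nabla f_t(x)\|\le G_F$ and
\[
f_t(x)\ge f_t(y)+\ip{\nabla f_t(y)}{x-y}+\tfrac\gamma2\ip{\nabla f_t(y)}{x-y}^2 .
\]
\end{assumption}

Lipschitz exp-concave losses on a bounded domain satisfy Assumption~\ref{as:loss} \cite[Lemma 3]{HAK}. By a \emph{square loss} we mean $f(x)=\frac12(\ip zx-r)^2$ with $\|z\|\le1$ and $|\ip zx-r|\le2$ on $\K$. It is $\frac14$-exp-concave and satisfies Assumption~\ref{as:loss} with $G_F=2$ and $\gamma=\frac14$.

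\section{Adversary and Algorithm}

Algorithm~\ref{alg:adv} is the adversary for both lower bounds. It uses $k=2$ for the general bound and $k=1$ for the diagonal one, and requires $d\ge k+1$. Define
\[
\iota:\reals^k\to\reals^d,\quad \iota(v)=(v_1,\dots,v_k,v_k,0,\dots,0),\qquad \nu=e_k-e_{k+1}.
\]
The vector $\nu$ is orthogonal to the range of $\iota$. Each gradient consists of a pull toward a target in that range and noise along $\nu$. The inputs are specified in Section~\ref{sec:lower}.

\begin{algorithm}[H]
\caption{Random-walk adversary}\label{alg:adv}
\begin{algorithmic}[1]
\STATE Input: odd $L\ge3$, $\delta=1/L$, an integer $M\le T/L^2$, $p\in(-1,1)^k$, $\kappa>0$.
\STATE Run a simple random walk on $\Z^k$ from $0$ until its sup norm equals $(L-1)/2$. Let $\zeta_1,\dots,\zeta_M$ be the first $M$ distinct sites it visits, repeating the final site if there are fewer.
\STATE Draw independent uniform signs $\xi_1,\dots,\xi_T$.
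\FOR{$j=1,\dots,M$}
\STATE Set $y_j=\iota(\delta(2\zeta_j+p))$. Call phase $j$ \emph{fresh} if $\zeta_j\notin\{\zeta_1,\dots,\zeta_{j-1}\}$.
\STATE In each of the next $L^2$ rounds, return $g_t=\kappa(u_t-y_j+\xi_t\nu)$ if the phase is fresh, and $g_t=0$ otherwise.
\ENDFOR
\STATE Return $g_t=0$ in all remaining rounds.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:ons} is the player for diagonal maps. It runs ONS on the unknown field $V_{q,x}$ and plays a zero of its current estimate. Let $\mathcal H$ be the Hilbert space of square-summable arrays $(\theta_{i,l})$ with $1\le i\le d$ and $l\ge0$. Set
\[
\varphi_l(a)=\frac{\cos(l\pi(a+3)/6)}{l+1},\qquad V_i^\theta(a)=\sum_{l\ge0}\theta_{i,l}\varphi_l(a),\qquad
\Theta=\{\theta: V_i^\theta(-3)\le0\le V_i^\theta(3)\text{ for all }i\}.
\]
By Cauchy--Schwarz the series converges uniformly and $\Theta$ is closed and convex. For $\theta\in\Theta$, each $V_i^\theta$ has a zero in $[-3,3]$ by the intermediate value theorem.

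\begin{algorithm}[H]
\caption{Newton step on vector fields}\label{alg:ons}
\begin{algorithmic}[1]
\STATE Input: $\gamma$, $\theta_1=0$, $A_0=\mu I$ with $\mu=T^{1/3}$.
\FOR{$t=1,\dots,T$}
\STATE Play $u_t\in\K'$ with $V_i^{\theta_t}(u_{t,i})=0$ for all $i$.
\STATE Observe $g_t$ and define $\psi_t\in\mathcal H$ by $(\psi_t)_{i,l}=g_{t,i}\,\varphi_l(u_{t,i})$.
\STATE Update $A_t=A_{t-1}+\gamma\psi_t\psi_t^\top$ and $\theta_{t+1}=\argmin_{\theta\in\Theta}\|\theta-\theta_t-A_t^{-1}\psi_t\|_{A_t}$, where $\|\theta\|_A^2=\ip{\theta}{A\theta}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $d\ge3$. There are positive constants $G,D,C,c,b_0,T_0$, depending only on $d$, with the following property. For every $b\in(0,b_0]$, every $T\ge T_0$ and every player, possibly randomized, there are a map $q$ satisfying Assumptions~\ref{as:compat}--\ref{as:smooth} and an adversary using square losses such that
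\[
\E[\regret]\ \ge\ c\,b\,\sqrt{T/\log T}.
\]
Furthermore, $\|q(u)-u\|$ and $\|J_q(u)-I\|$ are at most $CbT^{-1/4}$ on $\K'$, and $J_q$ is $Cb$-Lipschitz. If the player is deterministic, the losses can be fixed before the game.
\end{theorem}

\begin{theorem}\label{thm:diag}
Fix $d\ge2$ and restrict to maps $q$ with diagonal Jacobian.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{as:compat}--\ref{as:loss}, Algorithm~\ref{alg:ons} has regret $O\bigl(d\,(G^6+GG_F/\sqrt\gamma)\,T^{1/3}\bigr)$.
\item[(ii)] With the quantifiers of Theorem~\ref{thm:main}, square losses force $\E[\regret]\ge c\,b\,T^{1/3}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Under Assumptions~\ref{as:compat}--\ref{as:smooth}, for convex losses with bounded gradients, OGD with a step size of order $T^{-1/2}$ has regret $O(\sqrt T)$ \cite[Theorem 1]{BKPPV}. Theorem~\ref{thm:main} therefore leaves a gap of $\sqrt{\log T}$. For general compatible maps with $d=2$, our results place the rate between $T^{1/3}$ and $\sqrt T$. We make no claim about randomized players facing an oblivious adversary, or about players who see the whole function $\tilde f_t$.
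\end{remark}

The remaining sections contain the proofs.

\section{A Reparameterization with Local Freedom}

We look for a Jacobian of the form $I+\varepsilon H+O(\varepsilon^2)$. Call a smooth field $H$ of symmetric $2\times2$ matrices \emph{associative} if, at every point,
\begin{equation}\label{eq:assoc}
\partial_lH_{ij}\text{ is symmetric in }i,j,l,\qquad\text{and}\qquad \partial_1H\,\partial_2H=\partial_2H\,\partial_1H.
\end{equation}
One example is the periodic field
\[
H^0(v)=\diag\bigl(\rho(v_1),-\rho(v_2)\bigr),\qquad \rho(a)=\cos2\pi a.
\]
Let $S=[-1,1]^2$, and let $\Gamma=\{v\in S:\|v\|_\infty\ge3/4\}$ be its collar.

\begin{lemma}\label{lem:tile}
There are an associative field $H$ on $S$ and a point $p\in(-1,1)^2$ such that $H=H^0$ on $\Gamma$ and $H_{21}(p)<0$.
\end{lemma}

\begin{proof}
We bend the coordinate lines of $S$ while keeping them orthogonal. Use auxiliary coordinates $(\alpha,\beta)\in S$. Fix a smooth $\chi:\reals\to[0,1]$ that is positive on $(-\infty,-1)$ and zero elsewhere. For a small constant $\tau>0$ put
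\[
w=\rho(\alpha)+\rho(\beta),\qquad \phi=\tau\sgn(\alpha\beta)\chi(w),\qquad
a_1=\begin{pmatrix}\cos\phi\\ \sin\phi\end{pmatrix},\qquad
a_2=\begin{pmatrix}-\sin\phi\\ \cos\phi\end{pmatrix}.
\]
If $w<-1$, then both $|\alpha|$ and $|\beta|$ lie in $(1/4,3/4)$. So $\phi$ vanishes outside these four squares, is smooth, and is odd in each variable.

\emph{Step 1: one quadrant.} The vector-valued form $h_1a_1\,d\alpha+h_2a_2\,d\beta$ is closed exactly when
\begin{equation}\label{eq:lame}
\partial_\beta h_1=-(\partial_\alpha\phi)\,h_2,\qquad \partial_\alpha h_2=(\partial_\beta\phi)\,h_1 .
\end{equation}
On $[-1,0]^2$ we solve this system in the integral form
\begin{equation}\label{eq:volterra}
h_1(\alpha,\beta)=1-\int_{-1}^{\beta}(h_2\,\partial_\alpha\phi)(\alpha,r)\,dr,\qquad
h_2(\alpha,\beta)=1+\int_{-1}^{\alpha}(h_1\,\partial_\beta\phi)(r,\beta)\,dr .
\end{equation}
The integral operator has sup norm $O(\tau)$. For small $\tau$ its Neumann series therefore gives a solution with $h_1,h_2=1+O(\tau)$.

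The solution is smooth. To see this, give $C^n$ the norm $\max_{i+j\le n}\Lambda^{-i-j}\sup e^{-\Lambda(\alpha+\beta)}|\partial_\alpha^i\partial_\beta^jh|$, where $\Lambda\ge1$. Each integration in \eqref{eq:volterra} either cancels a derivative or integrates the exponential weight. The operator thus has norm $O_n(1/\Lambda)$, and taking $\Lambda$ large shows that the same series converges in $C^n$.

\emph{Step 2: reflection.} The support of $\phi$ and \eqref{eq:volterra} imply three facts. If $\alpha\le-3/4$ or $\beta\le-3/4$, then $h_1=h_2=1$. On $\alpha\ge-1/4$ both functions are independent of $\alpha$. On $\beta\ge-1/4$ both are independent of $\beta$.

Extend $h_1,h_2$ to $S$ so that they are even in each variable. By the last two facts the extensions are smooth. Since $\phi$ is odd in each variable, the two sides of each equation in \eqref{eq:lame} have the same parities, so \eqref{eq:lame} holds on all of $S$. By the first fact, $h_1=h_2=1$ on the entire collar $\Gamma$.

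Define $U$ by $dU=h_1a_1\,d\alpha+h_2a_2\,d\beta$ and $U(-1,-1)=(-1,-1)$. On the connected set $\Gamma$ we have $J_U=I$, so $U$ is the identity there. Extend it by the identity to $\reals^2$. Fix $\tau\in(0,1)$ small enough that $\|J_U-I\|\le1/2$. Then $U$ is the identity plus a contraction, hence a diffeomorphism of $\reals^2$, and it maps $S$ onto $S$.

\emph{Step 3: the field.} Let $P(\vartheta)$ be the orthogonal projection onto $(\cos\vartheta,\sin\vartheta)$. Define $H$ by
\[
H(U(\alpha,\beta))=\diag\bigl(\rho(\alpha),-\rho(\beta)\bigr)+\int_{-1}^{w}\Bigl[P\bigl(\tau\sgn(\alpha\beta)\chi(r)\bigr)-P(0)\Bigr]dr .
\]
The integral vanishes where $w\ge-1$, which includes $\Gamma$ and a neighborhood of the axes. So $H$ is smooth and equals $H^0$ on $\Gamma$. Differentiating gives
\[
d(H\circ U)=\rho'(\alpha)\,a_1a_1^\top\,d\alpha-\rho'(\beta)\,a_2a_2^\top\,d\beta .
\]
In the coordinates $v=U(\alpha,\beta)$ we have $d\alpha=\ip{a_1}{dv}/h_1$ and $d\beta=\ip{a_2}{dv}/h_2$. Therefore
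\[
\partial_lH_{ij}=\frac{\rho'(\alpha)}{h_1}(a_1)_i(a_1)_j(a_1)_l-\frac{\rho'(\beta)}{h_2}(a_2)_i(a_2)_j(a_2)_l .
\]
This is symmetric in $i,j,l$. The matrices $\partial_1H$ and $\partial_2H$ are both diagonal in the basis $a_1,a_2$, so they commute. Finally, $w=-2$ at $(\frac12,\frac12)$, and so $p=U(\frac12,\frac12)$ satisfies
\[
H_{21}(p)=-\frac12\int_{-2}^{-1}\sin\bigl(2\tau\chi(r)\bigr)\,dr<0. \qedhere
\]
\end{proof}

A \emph{tile} of $\reals^k$ is a cube $2z+[-1,1]^k$ with $z\in\Z^k$. We now store one bit in each tile.

\begin{lemma}\label{lem:family}
Let $k\in\{1,2\}$. There are $p\in(-1,1)^k$ and absolute constants $c_0,C_0,\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ and every $\omega:\Z^k\to\{\pm1\}$ there is a smooth map $Q_\omega:\reals^k\to\reals^k$, with Jacobian $J_\omega$, such that:
\begin{enumerate}
\item[(a)] $Q_\omega$ fixes $(1,\dots,1)$, $\|J_\omega-I\|\le C_0\varepsilon\le\frac14$, and $J_\omega$ is $C_0\varepsilon$-Lipschitz.
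\item[(b)] $J_\omega^{-\top}$ is also the Jacobian of a map $\reals^k\to\reals^k$.
\item[(c)] On the tile indexed by $z$, the map $Q_\omega$ depends on $\omega$ only through $\omega(z)$. On the boundaries of tiles it equals $Q_-$, the map for $\omega\equiv-1$, and $Q_-$ has diagonal Jacobian.
\item[(d)] The $(k,1)$ entry of $J_\omega(2z+p)^{-1}$ is larger by at least $c_0\varepsilon$ when $\omega(z)=1$ than when $\omega(z)=-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=1$, take a smooth $h$ supported in $(-\frac12,\frac12)$ with $h'(0)=1$. Set $p=0$ and $Q_\omega(v)=v-\varepsilon\sum_z\omega(z)h(v-2z)$. Then (a)--(c) are immediate for small $\varepsilon$, and (d) holds because $J_\omega(2z)^{-1}=1/(1-\varepsilon\omega(z))$.

For $k=2$, take $H$ and $p$ from Lemma~\ref{lem:tile}. On the tile indexed by $z$, let $H_\omega(v)=H(v-2z)$ if $\omega(z)=1$, and $H_\omega(v)=H^0(v)$ otherwise. The pieces agree with $H^0$ on the collars. So $H_\omega$ is smooth and associative on $\reals^2$, and it and its first derivatives are bounded by absolute constants. Consider the linear system
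\begin{equation}\label{eq:J}
\partial_lJ=\varepsilon J\,\partial_lH_\omega\quad(l=1,2),\qquad J(1,1)=\exp\bigl(\varepsilon H^0(1,1)\bigr).
\end{equation}
Its integrability condition is that $\varepsilon^2\partial_mH_\omega\,\partial_lH_\omega+\varepsilon\,\partial_m\partial_lH_\omega$ be symmetric in $l,m$. This holds by \eqref{eq:assoc}. Since $\reals^2$ is simply connected, \eqref{eq:J} has a unique smooth solution $J=J_\omega$, which is everywhere invertible.

By \eqref{eq:assoc}, $\partial_lJ_{mj}=\varepsilon\sum_iJ_{mi}\,\partial_l(H_\omega)_{ij}$ is symmetric in $j,l$. So $J$ is the Jacobian of a map $Q_\omega$, which we normalize to fix $(1,1)$. Also $\partial_lJ^{-\top}=-\varepsilon J^{-\top}\partial_lH_\omega$, and the same argument proves (b).

The union of all collars and all tiles with $\omega(z)=-1$ is path connected, and $H_\omega=H^0$ on it. Uniqueness along paths gives $J_\omega=\exp(\varepsilon H^0)$ there, and hence $Q_\omega=Q_-$ there. Inside any tile, $J_\omega$ and $Q_\omega$ are obtained by integrating along segments from a corner of that tile. This proves (c). These segments have bounded length, so the same integration gives
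\[
J_\omega=I+\varepsilon H_\omega+O(\varepsilon^2)
\]
uniformly on $\reals^2$ and in $\omega$. Together with \eqref{eq:J}, this proves (a). The entry in (d) is $-\varepsilon H_{21}(p)+O(\varepsilon^2)$ if $\omega(z)=1$, and it is $0$ if $\omega(z)=-1$.
\end{proof}

\begin{remark}
For $k=2$, no linear changes of variables make $Q_\omega$ coordinatewise on a tile with $\omega(z)=1$. If they did, the matrices $J^{-1}\partial_lJ=\varepsilon\,\partial_lH$ taken at different points would all commute. At some points of the collar $\partial_1H$ is a nonzero multiple of $e_1e_1^\top$. So every $\partial_lH$ would be diagonal, contradicting $H_{21}(p)\neq0$.
\end{remark}

\section{Proof of the Lower Bounds}\label{sec:lower}

Fix $k\in\{1,2\}$ and $d\ge k+1$, and take $p$ from Lemma~\ref{lem:family}. Let $L$ be a large odd integer, and put $\delta=1/L$ and $\varepsilon=b\delta$. The constants $b_0\le1$ and $\kappa$ will be taken sufficiently small in terms of $d$. Define
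\[
q_\omega(u)=\frac1{1+C_0\varepsilon}\Bigl(\delta\,Q_\omega(u_1/\delta,\dots,u_k/\delta),\ u_{k+1},\dots,u_d\Bigr).
\]
For $k=1$ the Jacobian of $q_\omega$ is diagonal.

\begin{lemma}\label{lem:scaled}
The set $\K=q_\omega(\K')$ is a box that does not depend on $\omega$ and contains $[-2,2]^d$. Each $q=q_\omega$ satisfies Assumptions~\ref{as:compat}--\ref{as:smooth}, with $G$ and $D$ depending only on $d$. On $\K'$,
\begin{equation}\label{eq:near}
\|q(u)-u\|\le Cb\delta,\qquad \|J_q(u)-I\|\le Cb\delta,\qquad J_q\text{ is }Cb\text{-Lipschitz}.
\end{equation}
For $x\in[-2,2]^d$, the field $\Delta(u)=V_{q,x}(u)-(u-x)$ has norm at most $Cb\delta$ and is $Cb$-Lipschitz on $\K'$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:family}(a) gives \eqref{eq:near}. It also gives $\|J_q\|\le1$ and $\|J_q-I\|\le\frac12$ on $\reals^d$, so $q$ is a diffeomorphism of $\reals^d$.

Since $3L$ is odd, $[-3L,3L]^k$ is a union of tiles. The homeomorphisms $Q_\omega$ and $Q_-$ of $\reals^k$ agree on its boundary. Each maps the interior onto the bounded component of the complement of the boundary's image, so they map this cube onto the same set. As $Q_-$ acts coordinatewise, $\K$ is a box. Its corners are within $Cb\delta$ of those of $\K'$, so it contains $[-2,2]^d$ when $b_0$ is small.

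By Lemma~\ref{lem:family}(b), $J_q^{-\top}$ is the Jacobian of a map $F$. The Jacobian of $F\circ q^{-1}$ at $q(u)$ is $(J_q(u)J_q(u)^\top)^{-1}$, which is symmetric and at least $I$. Hence $F\circ q^{-1}=\nabla R$ for a $1$-strongly convex $R$, which proves Assumption~\ref{as:compat}. Subtract a linear function so that $\nabla R(0)=0$. The first two derivatives of $q^{-1}$, and the second and third derivatives of $R$, are bounded by $C$ because $\|J_q^{-1}\|\le2$ and $J_q$ is $C$-Lipschitz. The remaining bounds of Assumption~\ref{as:smooth} follow from the boundedness of $\K$ and the identity $\nabla_yD_R(x\|y)=\nabla^2R(y)(y-x)$.

The last claim follows from \eqref{eq:near} and
\[
\Delta(u)=\bigl(J_q(u)^{-1}-I\bigr)\bigl(q(u)-x\bigr)+q(u)-u.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:walk}
The targets $y_1,\dots,y_M$ of Algorithm~\ref{alg:adv} form a martingale in $[-1,1]^d$. For large $L$ one can choose $M=M(L)$ so that all $M$ phases are fresh with probability at least $\frac12$, where $M=\Theta(L)$ for $k=1$ and $M=\Theta(L^2/\log L)$ for $k=2$.
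\end{lemma}

\begin{proof}
The stopped walk is a bounded martingale, and the $\zeta_j$ are its values at nondecreasing, almost surely finite stopping times. Optional stopping and $\|2\zeta_j+p\|_\infty\le L$ give the first claim.

For $k=1$ the walk always visits at least $M=(L+1)/2$ sites. For $k=2$ put $N=\lfloor(L-1)^2/16\rfloor$. By Doob's maximal inequality, the walk is stopped within $N$ steps with probability at most $4N/(L-1)^2\le\frac14$. Dvoretzky and Erd\H{o}s \cite{DE} proved that the number of distinct sites visited in $N$ steps of planar simple random walk, divided by $\pi N/\log N$, tends to $1$ in probability. So $M=\lfloor N/\log N\rfloor$ works for large $L$.
\end{proof}

We now choose the reparameterization and the comparator at random. Draw the walk and the signs $\xi_t$ before the game, together with one more independent uniform sign $s$. Let $I_j$ be the set of rounds in phase $j$, and let $Z_j=\sum_{t\in I_j}\xi_t$. This sum is nonzero because $L^2$ is odd. Set
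\[
\omega(\zeta_j)=s\,\sgn Z_j\ \text{ for fresh }j,\qquad \omega=-1\ \text{ at all other sites},
\]
\[
q=q_\omega,\qquad x^*=y_M-s\,\iota(e_1)\in[-2,2]^d .
\]
Realize the gradients of Algorithm~\ref{alg:adv} by the losses \eqref{eq:loss}. Since $\|z_t\|\le C\kappa$, these are square losses in our sense when $\kappa$ is small.

The feedback does not involve $q$. Consequently, given the player's random seed, the point $u_t$ for $t\in I_j$ is a function of $\zeta_1,\dots,\zeta_j$ and $\xi_1,\dots,\xi_{t-1}$ alone. Write $\E_j$ for expectation conditional on the seed and on $\zeta_1,\dots,\zeta_j$.

\begin{lemma}\label{lem:phase}
If phase $j$ is fresh, then $\E_j\sum_{t\in I_j}\bigl(f_t(x_t)-f_t(x^*)\bigr)\ge cb$.
\end{lemma}

\begin{proof}
Write $V=V_{q,x^*}$, $\Delta(u)=V(u)-(u-x^*)$ and $w_t=u_t-y_j$. Put $W=\E_j\sum_{t\in I_j}\|w_t\|^2$. Until the last line, the constants do not depend on $\kappa$. Since $\ip\nu{y_j-x^*}=0$, the quantity $m_t$ in \eqref{eq:round} satisfies
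\begin{equation}\label{eq:expand}
\begin{aligned}
m_t/\kappa={}&\|w_t\|^2+\ip{w_t}{y_j-x^*}+\xi_t\ip\nu{w_t}+\ip{w_t}{\Delta(u_t)}\\
&+\xi_t\ip\nu{V(y_j)}+\xi_t\ip\nu{\Delta(u_t)-\Delta(y_j)}.
\end{aligned}
\end{equation}
We sum over $t\in I_j$ and apply $\E_j$. The first term contributes $W$.

\emph{Second, third and fourth terms.} By Lemma~\ref{lem:walk} and independence,
\begin{equation}\label{eq:mart}
\E_j[y_M\mid \xi_1,\dots,\xi_T,s]=y_j .
\end{equation}
The sign $s$ is independent of $w_t$, so the second term has mean zero. The third has mean zero because $\xi_t$ is independent of $w_t$. By Lemma~\ref{lem:scaled}, the fourth is at least $-\frac14\|w_t\|^2-Cb^2\delta^2$. As $|I_j|=\delta^{-2}$, it contributes at least $-W/4-Cb^2$.

\emph{Fifth term.} Its sum over the phase is
\[
Z_j\,\nu^\top J_q(y_j)^{-1}\bigl(q(y_j)-y_M\bigr)+sZ_j\,\nu^\top J_q(y_j)^{-1}\iota(e_1).
\]
Put $\omega_j=s\sgn Z_j$. This sign is uniform and independent of $Z_j$. By Lemma~\ref{lem:family}(c), once $\zeta_j$ is given, $q(y_j)$ and $J_q(y_j)$ are functions of $\omega_j$. By \eqref{eq:mart} we may replace $y_M$ by $y_j$ under the expectation. The first summand then becomes $Z_j$ times a function of $\omega_j$, so it has mean zero.

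In the second summand, $sZ_j=\omega_j|Z_j|$. Also, $\nu^\top J_q(y_j)^{-1}\iota(e_1)$ equals $1+C_0\varepsilon$ times the entry in Lemma~\ref{lem:family}(d), plus a term that does not depend on $\omega$. The contribution is therefore
\[
\E|Z_j|\cdot\E_j\bigl[\omega_j\,\nu^\top J_q(y_j)^{-1}\iota(e_1)\bigr]\ \ge\ \frac L{\sqrt3}\cdot\frac{c_0\varepsilon}2\ \ge\ \frac{c_0b}4 .
\]
Here we used H\"older's inequality in the form $\E|Z_j|\ge(\E Z_j^2)^{3/2}/(\E Z_j^4)^{1/2}$, with $\E Z_j^2=L^2$ and $\E Z_j^4\le3L^4$.

\emph{Sixth term.} Condition further on the whole walk, on $s$, and on all $\xi_t$ with $t\notin I_j$. Then $x^*$ is fixed, and $q$ depends on the remaining signs only through $\sigma=\sgn Z_j$. So
\[
\ip\nu{\Delta(u)-\Delta(y_j)}=B_0(u)+\sigma B_1(u)
\]
for fixed functions $B_0,B_1$, and $|B_1(u)|\le Cb\|u-y_j\|$ by Lemma~\ref{lem:scaled}. Let $n_t$ be the conditional mean of $\xi_t\sigma$ given the signs of the phase before round $t$. The Doob martingale of $\sigma$ starts at $0$ and has increments $n_t\xi_t$. Hence $\sum_{t\in I_j}\E n_t^2=\E\sigma^2=1$. Since $u_t$ is determined by earlier signs,
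\[
\E\bigl[\xi_t\bigl(B_0(u_t)+\sigma B_1(u_t)\bigr)\bigr]=\E[n_tB_1(u_t)]\ge-\tfrac14\E\|w_t\|^2-Cb^2\,\E n_t^2 .
\]
After summing and removing the extra conditioning, the contribution is at least $-W/4-Cb^2$.

\emph{Curvature.} We have $m_t/\kappa=\ip{w_t}{V(u_t)}+\xi_t\ip\nu{w_t+\Delta(u_t)}$ and $\|V\|\le C$. Thus $|m_t|\le C\kappa(\|w_t\|+b\delta)$. For a small enough $\kappa$, depending only on $d$,
\[
\E_j\sum_{t\in I_j}\frac{m_t^2}{2\kappa}\le C\kappa(W+b^2)\le \frac W4+b^2 .
\]
Combining these estimates with \eqref{eq:round} gives
\[
\E_j\sum_{t\in I_j}\bigl(f_t(x_t)-f_t(x^*)\bigr)\ge\kappa\Bigl(\frac W4+\frac{c_0b}4-Cb^2\Bigr)\ge\frac{\kappa c_0b}8
\]
for all $b\le b_0$, provided $b_0$ is small.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:diag}(ii)]
Rounds with $g_t=0$ have constant losses and contribute nothing. Since $x^*\in\K$, Lemmas~\ref{lem:walk} and~\ref{lem:phase} give $\E[\regret]\ge cbM$.

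Let $L$ be the largest odd integer with $M(L)L^2\le T$. For $k=1$ this gives $M=\Theta(T^{1/3})$. For $k=2$ it gives $L^2=\Theta(\sqrt{T\log T})$, so $M=\Theta(\sqrt{T/\log T})$ and $\delta=O(T^{-1/4})$.

Some realization of the walk, the signs $\xi_t$ and $s$ attains at least this regret in expectation over the player's seed. That realization fixes $q$ and the adversary's rule before the game, and Lemma~\ref{lem:scaled} supplies the stated properties of $q$. A deterministic player can be simulated in advance, which fixes the losses as well.
\end{proof}

\section{Proof of the Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:diag}(i)]
A map on the cube with diagonal Jacobian has the form $q(u)=(q_1(u_1),\dots,q_d(u_d))$. Fix $x\in\K$. The $i$-th coordinate of $V_{q,x}(u)$ is $v_i(u_i)$, where $v_i=(q_i-x_i)/q_i'$. Since $q_i$ is monotone and $x_i$ lies in its range, $v_i(-3)\le0\le v_i(3)$.

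Assumption~\ref{as:smooth} gives $1/G\le|q_i'|\le G$ and $|q_i''|\le G|q_i'|^3$. It follows that $|v_i|\le6G^2$ and $|v_i'|\le1+6G^3$. Expand $v_i$ in its cosine series. Parseval's identity for this series and for the sine series of $v_i'$ shows that $v_i=V_i^{\theta^*}$ for some $\theta^*\in\Theta$ with $\|\theta^*\|^2=O(dG^6)$.

Put $m_t=\ip{g_t}{V_{q,x}(u_t)}=\ip{\psi_t}{\theta^*}$. The choice of $u_t$ ensures $\ip{\psi_t}{\theta_t}=0$, so $m_t=\ip{\psi_t}{\theta^*-\theta_t}$. Projection onto $\Theta$ does not increase the $A_t$-distance to $\theta^*$. Hence
\[
\|\theta_{t+1}-\theta^*\|_{A_t}^2\le\|\theta_t-\theta^*\|_{A_{t-1}}^2+\gamma m_t^2-2m_t+\ip{\psi_t}{A_t^{-1}\psi_t}.
\]
Summing, and using \eqref{eq:field} and Assumption~\ref{as:loss}, we get
\begin{equation}\label{eq:ons}
\sum_{t=1}^T\bigl(f_t(x_t)-f_t(x)\bigr)\le\sum_{t=1}^T\Bigl(m_t-\frac\gamma2m_t^2\Bigr)\le\frac\mu2\|\theta^*\|^2+\frac12\sum_{t=1}^T\ip{\psi_t}{A_t^{-1}\psi_t}.
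\end{equation}

Each $A_t/\mu$ is the identity plus a positive operator of finite rank, so its determinant is the limit of the determinants of its finite sections. The matrix determinant lemma gives
\[
\gamma\ip{\psi_t}{A_t^{-1}\psi_t}=1-\frac{\det(A_{t-1}/\mu)}{\det(A_t/\mu)}\le\log\frac{\det(A_t/\mu)}{\det(A_{t-1}/\mu)} .
\]
Now use Hadamard's inequality, the bound $\|g_t\|\le GG_F$, and the identity $\int_0^\infty\log(1+a^2/r^2)\,dr=\pi a$ for $a>0$:
\[
\log\det(A_T/\mu)\le d\sum_{l\ge0}\log\Bigl(1+\frac{\gamma TG^2G_F^2}{\mu(l+1)^2}\Bigr)\le\pi d\,GG_F\sqrt{\gamma T/\mu}.
\]
The right side of \eqref{eq:ons} is therefore $O\bigl(dG^6\mu+dGG_F\sqrt{T/(\gamma\mu)}\bigr)$. Substituting $\mu=T^{1/3}$ completes the proof.
\end{proof}

\end{document}
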